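# Newton-like methods of optimal order for degenerate eigenvalues of nonlinear eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local computation of an isolated eigenvalue of a holomorphic eigenproblem $T(\lambda)v=0$ whose Jordan structure is arbitrary and unknown. At a defective eigenvalue, the accelerated inverse iteration of Szyld and Xue converges quadratically with two linear solves per step. We give an iteration that converges quadratically with one solve per step, and cubically with one solve per step if $T$ is symmetric. With $\ell$ solves at each shift, the orders are $\ell+1$ and $2\ell+1$. The analysis is in exact arithmetic. It assumes generic starting vectors and an initial shift close to, but different from, the eigenvalue. The iteration determines the length $m$ of the longest Jordan chain, keeps $m+\ell$ vectors, and uses products with higher derivatives of $T$. We also prove that both orders are optimal, for every Jordan structure, among deterministic black-box algorithms that use a bounded number of matrix-vector products per step, in the worst case over problems of unrestricted dimension.

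**Key words.** nonlinear eigenvalue problems, defective eigenvalues, Jordan chains, inverse iteration, Rayleigh functionals, optimal order of convergence

**AMS subject classifications.** 65F15, 65H17, 15A18, 65Y20

## 1. Introduction

Let $T:U\to\mathbb C^{n\times n}$ be holomorphic on a domain $U\subset\mathbb C$, with $\det T\not\equiv0$. We ask how fast one eigenpair of

$$T(\lambda)v=0,\qquad v\ne0,\tag{1.1}$$

can be computed when the cost is counted in linear solves with matrices $T(\mu)$. At a simple eigenvalue, one solve per step gives quadratic convergence, and cubic convergence for symmetric problems [4]. At a defective eigenvalue the Jacobian of Newton's method is singular, and the classical methods generally converge only linearly, with or without symmetry [6, 14, 15].

The closest earlier work is that of Szyld and Xue [14, 16], who adapted an acceleration of Decker, Keller and Kelley [3]. Their method converges quadratically with two solves per step, at two different shifts, which is order $\sqrt2$ per solve. Theorem 4.9 of [14] proves this for a single Jordan chain of known length, under hypotheses on the iterates themselves. Several chains are treated there heuristically. The case of chains of lengths one and two is left open, and in one experiment of that type the accelerated inverse iteration converges linearly.

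Other fast methods need more structural information or more work per step. Kressner's block Newton method [9] computes an invariant pair whose size is the algebraic multiplicity. Zeng's iterations for matrices [19, 20] use the geometric multiplicity and the size of the smallest Jordan block. The method of [5] computes a chain of length two of a nearly defective matrix, and the quadratically convergent framework of [1] uses several solves per step and a growing subspace. Recent analyses of rational approximation of the resolvent [13] and of Rayleigh–Ritz projection [8] cover defective eigenvalues. They bound the error for a given approximant or subspace and do not address the order per solve.

One can also apply a scalar root-finder to $1/g$, where $g(z)=u^\top T(z)^{-1}b$. If the multiplicity $m$ of the root is known, Schröder's method [12] has order two for two solves. Interpolatory methods [17] applied to a suitable branch of $g^{-1/m}$ approach order two per solve as their memory grows.

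The purpose of this paper is to show that defectiveness causes no loss of order. Theorem 3.5 gives order $2$ with one solve per step for any Jordan structure, and order $3$ under a local symmetry condition. For the cost of one step of [14], the order is therefore $4$, or $9$, instead of $2$. With $\ell$ solves per shift the orders are $\ell+1$ and $2\ell+1$. No multiplicity is supplied and nothing is assumed about the iterates. We need a good initial shift and one scalar nondegeneracy condition on the starting vectors. Theorem 4.2 shows that these orders cannot be improved by a deterministic black-box algorithm, even one that is told the Jordan structure.

Several ingredients are borrowed. Our linear solve is a shift-and-invert step for a companion-type linearization, as in the infinite Arnoldi method [7] and the Hermite rational Krylov method [18]. Our starting step uses Schröder's formula and the classical estimate of a multiplicity from the logarithmic derivative [12, 17]. The lower bound combines the perturbation argument for scalar root-finding [2] with resisting oracles and tridiagonal examples in the manner of [10, 11]. The new ingredients of the iteration are a truncation to $m$ vectors that preserves the order, a Rayleigh functional for Jordan chains, and a deliberate offset of the shift.

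The scope of the results should be kept in mind. Our method differs from that of [14], which needs only one vector and first derivatives. As in [14], the analysis assumes exact data and exact arithmetic. A defective eigenvalue generally splits under perturbation, and we make no claim about attainable floating-point accuracy and report no numerical experiments. In the lower bound, the hard problems are matrix polynomials whose dimension grows with the number of steps.

Section 2 collects preliminaries. Section 3 describes the iteration and proves its convergence. Section 4 proves optimality, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean or spectral, $^\top$ is transposition without conjugation, and $T_j(\mu)=T^{(j)}(\mu)/j!$. We put $T_j=0$ for $j<0$. A function is called holomorphic on a closed disc if it is holomorphic on a neighborhood of that disc.

### 2.1. The resolvent near a degenerate eigenvalue

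By the local Smith form [4, Section 2], near an eigenvalue $\lambda$ we have

$$T(z)=H_1(z)\operatorname{diag}\big((z-\lambda)^{m_1},\dots,(z-\lambda)^{m_J},1,\dots,1\big)H_2(z),$$

with $H_1,H_2$ holomorphic and invertible. The partial multiplicities $m=m_1\ge\dots\ge m_J\ge1$ are the lengths of the Jordan chains in a canonical system. Thus $T^{-1}$ has a pole of order $m$ at $\lambda$.

Fix a disc $D=\{|z-\lambda|\le\rho\}\subset U$ that contains no other eigenvalue, and let $\Gamma$ be its boundary. The function

$$G(z)=(z-\lambda)^mT(z)^{-1}$$

is holomorphic on $D$. Its value $R=G(\lambda)$ satisfies $R\ne0$ and $T(\lambda)R=0$. Let $Q$ be the holomorphic function on $D$ obtained by subtracting from $T^{-1}$ its principal part at $\lambda$. For $f$ continuous on $\Gamma$, write

$$\langle f\rangle=\frac1{2\pi i}\oint_\Gamma f(z)\,dz,\qquad \|f\|_\Gamma=\max_{z\in\Gamma}\|f(z)\|.$$

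For a vector function $w$ holomorphic near $\lambda$, let $P_w$ be the principal part of $T^{-1}w$ at $\lambda$. Since $P_w-T^{-1}w$ is holomorphic near $\lambda$,

$$TP_w\ \text{ is holomorphic on }D,\qquad \langle fP_w\rangle=\operatorname{Res}_{\lambda}\,fT^{-1}w\tag{2.1}$$

for every scalar or row-vector function $f$ holomorphic on $D$. For a constant vector $r$ we have $P_r=T^{-1}r-Qr$. The first statement in (2.1) says that the coefficients of $P_w$, starting from the highest nonzero one, form a Jordan chain. Working with $P_w$ spares us any choice among the chains.

We call $T$ *locally symmetric* at $\lambda$ if $T_j(\lambda)^\top=T_j(\lambda)$ for $0\le j<m$. In that case

$$P_w^\top T=(TP_w)^\top+P_w^\top(T-T^\top)\quad\text{is holomorphic on }D.\tag{2.2}$$

### 2.2. Review of Newton-like algorithms

Given an approximate eigenpair $(\mu,x)$, both inverse iteration and Rayleigh functional iteration take $p=T(\mu)^{-1}T'(\mu)x$ as the next vector. Their next eigenvalue approximations $\nu$ are defined, respectively, by

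$$\nu=\mu-\frac{u^\top x}{u^\top p}\qquad\text{and}\qquad p^\top T(\nu)p=0.\tag{2.3}$$

Here $u$ is fixed, and the second rule is the one used for symmetric problems. The accelerated method of [14] follows a step of inverse iteration by a second one whose correction is multiplied by $m$. We instead extend the solve and both rules (2.3) from eigenvectors to principal parts.

## 3. Convergence for arbitrary Jordan structure

We treat a general variant, $s=1$, and a symmetric variant, $s=2$, together. Each uses $\ell\ge1$ solves per shift, and we put

$$\tau=s\ell+1.$$

**Assumption 3.1.** *The unit vectors $u,b\in\mathbb C^n$ satisfy $u^\top Rb\ne0$. If $s=2$, then in addition $u=b$ and $T$ is locally symmetric at $\lambda$.*

For $s=1$ this holds for almost all $u,b$, real or complex. For $s=2$, the condition $b^\top Rb\ne0$ holds for almost all $b$ unless $R$ is skew-symmetric. That exception cannot occur if $T(z)$ is symmetric for all $z$, because then $R=R^\top\ne0$.

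### 3.1. The algorithm

An iterate consists of a center $\mu$ and finitely many vectors $y_j$, which we write as the rational function

$$Y(z)=\sum_{j\ge0}\frac{y_j}{(z-\mu)^{j+1}}.\tag{3.1}$$

The *inverse step* costs one solve and adds one vector:

$$(S_\mu Y)(z)=\frac{p+Y(z)}{z-\mu},\qquad T(\mu)p=-\sum_{j\ge0}T_{j+1}(\mu)y_j.\tag{3.2}$$

The *truncation* moves the center to $\nu$ and keeps $m$ vectors:

$$(\Pi_\nu Y)(z)=\sum_{i=0}^{m-1}\frac{c_i(Y;\nu)}{(z-\nu)^{i+1}},\qquad c_i(Y;\nu)=\sum_{j=0}^{i}\binom ij(\mu-\nu)^{i-j}y_j.\tag{3.3}$$

If $\mu$ is inside $\Gamma$, then $c_i(Y;\nu)=\langle(z-\nu)^iY\rangle$. We use this formula to extend $c_i$ and $\Pi_\nu$ to all continuous functions on $\Gamma$.

Eigenvalue approximations are zeros of one of the scalar functions

$$F_1(\nu;Y)=u^\top c_m(Y;\nu),\qquad F_2(\nu;Y)=\sum_{i,j=0}^{m-1}c_i(Y;\nu)^\top\,T_{i+j+1-m}(\nu)\,c_j(Y;\nu).\tag{3.4}$$

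For $m=1$ and $Y=S_\mu\big(x/(z-\mu)\big)$, the equations $F_1=0$ and $F_2=0$ are the two rules (2.3).

**Algorithm.** The input is a shift $\sigma$, the vectors $u,b$, and a number $K\ge1$.

*Start.* Solve

$$T(\sigma)p_0=b,\qquad T(\sigma)p_1=-T_1(\sigma)p_0,\qquad T(\sigma)p_2=-T_1(\sigma)p_1-T_2(\sigma)p_0,$$

and put $g_j=u^\top p_j$. Let $\widehat m$ be the integer nearest to $g_1^2/(2g_0g_2-g_1^2)$, and use it for $m$ from here on. Set

$$\nu_0=\sigma+\widehat m\,\frac{g_0}{g_1},\qquad h_0=K|\nu_0-\sigma|^2,\qquad Y_0(z)=\frac{p_1}{z-\sigma}+\frac{p_0}{(z-\sigma)^2}.$$

*Iteration.* For $k=0,1,\dots$:

1. Set $\mu_k=\nu_k+h_k$.
2. Compute $Y_{k+1}=S_{\mu_k}^{\,\ell}\,\Pi_{\mu_k}Y_k$.
3. Let $\nu_{k+1}$ be the zero of $F_s(\,\cdot\,;Y_{k+1})$ nearest to $\nu_k$.
4. Set $v_{k+1}=c_{m-1}(Y_{k+1};\nu_{k+1})$ and $h_{k+1}=Kh_k^\tau$.

Step 2 makes $\ell$ solves with the single matrix $T(\mu_k)$, and $Y_{k+1}$ consists of $m+\ell$ vectors. Multiplying any $Y_k$ by a nonzero scalar changes neither the shifts nor the directions of the vectors $v_k$.

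A scalar example explains the offset $h_k$. Let $T(z)=z^m$ and $u=1$. The exact principal part $z^{-m}$ has truncation $(z-\mu)^{-m}$ at $\mu$, and one inverse step gives

$$Y=(z-\mu)^{-m-1}-\mu^{-m}(z-\mu)^{-1},\qquad F_1(\nu;Y)=1-(1-\nu/\mu)^m.$$

The $m$ zeros of $F_1$ are equidistant from the shift, and only one of them is the eigenvalue. Moving the shift away from $\nu_k$, by a distance large compared with $|\nu_k-\lambda|$, lets $\nu_k$ identify the correct zero.

### 3.2. Analysis of one step

In the proofs of this section, and in the three lemmas below, we translate the variable so that $\lambda=0$. Let $M$ bound $\|T\|_\Gamma$ and $\|T^{-1}\|_\Gamma$, and let $0<\kappa\le|u^\top Rb|$. The constants $C,C_1,C_2$, and those implied by $O(\cdot)$, depend only on

$$m,\quad \ell,\quad \rho,\quad M,\quad \kappa.\tag{3.5}$$

By Cauchy's estimates and the maximum principle, $G$ and $Q$ are $O(1)$ on $D$, and $\|P_r\|_\Gamma\le C\|r\|$ for constant $r$.

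We measure an iterate by its distance on $\Gamma$ from an exact principal part $P_w$. The first lemma shows that an inverse step reduces this distance by a factor $O(|\mu|)$, although $T(\mu)^{-1}$ has size $|\mu|^{-m}$. The amplified part of the error is itself an exact principal part and is absorbed into $w$.

**Lemma 3.2.** *Let $0<|\mu|\le\rho/2$, and let $Y=P_w+E$ have the form (3.1). There is a constant vector $r$ with $\|r\|\le C\|E\|_\Gamma$ such that*

$$-\mu S_\mu Y=P_{w^+}+E^+,\qquad w^+(z)=\frac{w(z)+r}{1-z/\mu},\qquad \|E^+\|_\Gamma\le C|\mu|\,\|E\|_\Gamma.$$

*Proof.* For any $f$ holomorphic near $0$,

$$\frac{P_f(z)-P_f(\mu)}{z-\mu}=P_{f/(z-\mu)}(z).\tag{3.6}$$

Indeed, the left side is rational, vanishes at infinity, has no pole other than $0$, and differs from $T^{-1}f/(z-\mu)$ by a function holomorphic near $0$.

Put $r=\langle TE/(z-\mu)\rangle$, so that $\|r\|\le C\|E\|_\Gamma$. The equation for $p$ in (3.2) says that $\langle T(p+Y)/(z-\mu)\rangle=0$. By (2.1) and Cauchy's formula, this is

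$$T(\mu)p+T(\mu)P_w(\mu)+r=0.$$

Hence $p=-P_{w+r}(\mu)-Q(\mu)r$, and

$$S_\mu Y=\frac{P_{w+r}(z)-P_{w+r}(\mu)}{z-\mu}+\frac{E(z)-P_r(z)-Q(\mu)r}{z-\mu}.$$

The last term is $O(\|E\|_\Gamma)$ on $\Gamma$. Apply (3.6) to the first term and multiply by $-\mu$. ∎

The function $w^+$ is controlled only on a small disc, so the lower coefficients of $P_{w^+}$ can be very large. The constants in the next two lemmas must therefore be independent of the radius of that disc.

**Lemma 3.3.** *Let $0<d\le\rho/4$, and let $w$ be holomorphic with $\|w\|\le2$ on $|z|\le d$. If $Y=P_w+E$ and $|\nu|\le2d$, then*

$$\|\Pi_\nu Y-P_w\|_\Gamma\le C(\|E\|_\Gamma+|\nu|).$$

*Proof.* Since $|\nu|\le\rho/2$, we have $\|\Pi_\nu E\|_\Gamma\le C\|E\|_\Gamma$. Also $\Pi_0P_w=P_w$, so we may assume $\nu\ne0$. Multiply the identity

$$\frac1{z-\zeta}-\sum_{i=0}^{m-1}\frac{(\zeta-\nu)^i}{(z-\nu)^{i+1}}=\frac{(\zeta-\nu)^m}{(z-\nu)^m(z-\zeta)}$$

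by $T(\zeta)^{-1}w(\zeta)$ and integrate over $|\zeta|=|\nu|/2$. For $z\in\Gamma$ this gives

$$P_w(z)-(\Pi_\nu P_w)(z)=\frac1{2\pi i}\oint_{|\zeta|=|\nu|/2}\frac{(1-\nu/\zeta)^m\,G(\zeta)w(\zeta)}{(z-\nu)^m(z-\zeta)}\,d\zeta.$$

On the contour $|1-\nu/\zeta|\le3$, so the integrand is $O(1)$. The contour has length $\pi|\nu|$. ∎

Put $\omega_*=\kappa/(6\rho^mM)$. Since $\kappa\le\|R\|\le\rho^mM$, we have $\omega_*\le1/6$ and $\|R\|\omega_*\le\kappa/6$.

**Lemma 3.4.** *Under Assumption 3.1 there is $\theta\in(0,1/4]$, depending only on (3.5), with the following property. Let $0<d\le\min(1,\rho/4)$. Let $w$ be holomorphic with $\|w\|\le2$ on $|z|\le d$, and suppose $\|w(0)-b\|\le\omega_*$. Let $Y=P_w+E$ have the form (3.1) with center inside $\Gamma$, where*

$$\|E\|_\Gamma\le e,\qquad e^s\le\theta^2d.$$

*Then $F_s(\,\cdot\,;Y)$ has exactly one zero $\nu^+$ in $|\nu|<4\theta d$. The vector $v^+=c_{m-1}(Y;\nu^+)$ is nonzero, and*

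$$|\nu^+|\le Ce^s,\qquad \sin\angle\big(v^+,\operatorname{null}T(0)\big)\le Ce.$$

*Proof.* Let $|\nu|\le d$ and $0\le q\le m$. If $f$ is holomorphic and $O(1)$ on $|z|\le d$, its $j$th Taylor coefficient is $O(d^{-j})$. The binomial theorem therefore gives

$$\begin{aligned}
\operatorname{Res}_0\,(1-\nu/z)^qf&=-q\nu f(0)+O(|\nu|^2/d),\\
\operatorname{Res}_0\,z^{-1}(1-\nu/z)^qf&=f(0)+O(|\nu|/d).
\end{aligned}\tag{3.7}$$

Put $\gamma=u^\top Gw$ if $s=1$, and $\gamma=w^\top Gw$ if $s=2$. In both cases $|\gamma(0)|\ge\kappa-3\|R\|\omega_*\ge\kappa/2$. We claim that

$$\big|F_s(\nu;Y)-(-1)^sm\gamma(0)\nu\big|\le C_1\big(|\nu|^2/d+e^s\big),\qquad|\nu|\le d.\tag{3.8}$$

For $s=1$, (2.1) gives $F_1(\nu;Y)=\operatorname{Res}_0(1-\nu/z)^m\gamma+O(e)$, and the claim follows from (3.7).

For $s=2$, write $P=P_w$, $Z=\Pi_\nu Y$ and $\chi(z)=(z-\nu)^m$. Taking the residue at $\nu$ shows that $F_2(\nu;Y)=\langle\chi Z^\top TZ\rangle$. The function $\chi Z$ is a polynomial, and $TP$ and $P^\top T$ are holomorphic on $D$ by (2.1) and (2.2). Hence $\langle\chi Z^\top TP\rangle=\langle\chi P^\top TZ\rangle=0$, and

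$$F_2(\nu;Y)=\langle\chi(Z-P)^\top T(Z-P)\rangle-\langle\chi P^\top TP\rangle.$$

The first term is $O(e^2+|\nu|^2)$ by Lemma 3.3. For the second, (2.1) with $f=\chi P^\top T$ yields

$$\langle\chi P^\top TP\rangle=\operatorname{Res}_0\,\chi P^\top w=\operatorname{Res}_0\,\chi\,(T^{-1}w)^\top w=\operatorname{Res}_0\,(1-\nu/z)^m\gamma.$$

Now (3.7) and $d\le1$ prove (3.8).

Choose $\theta\le1/4$ with $4C_1\theta\le\kappa/8$. For $|\nu|\le4\theta d$, the right side of (3.8) is at most $\kappa|\nu|/8+C_1e^s$. On the circle $|\nu|=4\theta d$ this is at most $\kappa|\nu|/4$, which is less than $|m\gamma(0)\nu|$. By Rouché's theorem there is exactly one zero $\nu^+$ inside the circle. It satisfies

$$\tfrac\kappa2|\nu^+|\le\tfrac\kappa8|\nu^+|+C_1e^s,$$

and so $|\nu^+|\le Ce^s$.

Finally, write $G=R+zG_1$, where $G_1$ is $O(1)$ on $D$. By (2.1) and (3.7),

$$\begin{aligned}
v^+&=R\operatorname{Res}_0\,z^{-1}(1-\nu^+/z)^{m-1}w+\operatorname{Res}_0\,(1-\nu^+/z)^{m-1}G_1w+O(e)\\
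&=R\big(w(0)+O(|\nu^+|/d)\big)+O(|\nu^+|+e).
\end{aligned}$$

Here $|\nu^+|/d\le C\theta^2$, $e\le\theta$ and $|\nu^+|\le Ce$, with constants independent of $\theta$. The first term lies in $\operatorname{null}T(0)$. Since $|u^\top Rw(0)|\ge5\kappa/6$, its norm is at least $\kappa/2$ if $\theta$ is small enough. The second term is $O(e)$, and its norm is at most $\kappa/4$ if $\theta$ is small enough. The assertions about $v^+$ follow. ∎

### 3.3. Local convergence

The three lemmas combine to give the main result.

**Theorem 3.5.** *Let $\lambda$ be an isolated eigenvalue of the holomorphic function $T$, with any partial multiplicities, and let $m$ be the largest of them. Let $s\in\{1,2\}$, $\ell\ge1$ and $\tau=s\ell+1$, and suppose that Assumption 3.1 holds. There are $K_0\ge1$ and $\delta_0\in(0,1/4]$, depending only on (3.5), such that the following holds whenever*

$$K\ge K_0,\qquad 0<K|\sigma-\lambda|\le\delta_0.$$

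*The algorithm is well defined, it finds $\widehat m=m$, and for all $k\ge0$*

$$|\nu_k-\lambda|\le h_k\le\big(2K|\sigma-\lambda|\big)^{2\tau^k},\qquad \tfrac12h_k\le|\mu_k-\lambda|\le2h_k,$$

$$\sin\angle\big(v_{k+1},\operatorname{null}T(\lambda)\big)\le h_{k+1}^{1/s}.$$

*In particular, the shifts converge with Q-order $\tau$,*

$$|\mu_{k+1}-\lambda|\le2^{\tau+1}K\,|\mu_k-\lambda|^\tau,$$

*and the eigenvalue and eigenvector errors of $(\nu_k,v_k)$ tend to zero with R-order at least $\tau$.*

*Proof.* Take $\lambda=0$, and put

$$\varepsilon=|\sigma|,\qquad\delta=K\varepsilon,\qquad\eta_k=h_k^{1/s},\qquad d_k=\frac{h_k}{8\ell}.$$

No constant below depends on $k$, $K$ or $\sigma$. We increase $K_0$ and decrease $\delta_0$ finitely many times. Note that $\varepsilon\le\delta\le\delta_0$.

*Step 1: the start.* The numbers $g_j$ are the Taylor coefficients at $\sigma$ of $g=u^\top T^{-1}b=z^{-m}u^\top Gb$. Since $|u^\top G(0)b|\ge\kappa$,

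$$\frac{g_1}{g_0}=-\frac m\sigma+O(1),\qquad\frac{2g_0g_2-g_1^2}{g_0^2}=\Big(\frac{g'}g\Big)'(\sigma)=\frac m{\sigma^2}+O(1).$$

Thus $g_1^2/(2g_0g_2-g_1^2)=m+O(\varepsilon)$. For small $\delta_0$ it follows that

$$\widehat m=m,\qquad\nu_0=O(\varepsilon^2),\qquad K\varepsilon^2/4\le h_0\le4K\varepsilon^2.$$

Because $K\ge1$ and $\tau\ge2$, we have $Kh_{k+1}\le(Kh_k)^\tau$, and hence $Kh_k\le(2\delta)^{2\tau^k}$. Using $\eta_k\le h_k^{1/2}$ and $h_{k+1}/h_k\le Kh_k$, we obtain

$$\sum_{k\ge0}\Big(\eta_k+\frac{h_{k+1}}{h_k}\Big)\le8\delta.\tag{3.9}$$

In particular, we may assume that all $h_k$ are at most $\min(1,\rho/4)$.

*Step 2: the induction hypothesis.* We show that, after rescaling, $Y_k=P_{w_k}+E_k$, where $w_k$ is holomorphic on $|z|\le h_k$ and

$$\|E_k\|_\Gamma\le\eta_k,\qquad|\nu_k|\le\theta d_k,\qquad\omega_k:=\max_{|z|\le h_k}\|w_k(z)-b\|\le\omega_*.\tag{3.10}$$

Since $p_0=P_b(\sigma)+Q(\sigma)b$, identity (3.6) gives

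$$\frac{\sigma p_0}{z-\sigma}=P_{b/(1-z/\sigma)}+\sigma\,\frac{P_b(z)+Q(\sigma)b}{z-\sigma}.$$

The last term is $O(\varepsilon)$ on $\Gamma$. As $Y_0=S_\sigma\big(p_0/(z-\sigma)\big)$, Lemma 3.2 shows that $-\sigma^2Y_0=P_{w_0}+E_0$, with

$$w_0=\frac b{(1-z/\sigma)^2}+\frac r{1-z/\sigma},\qquad r=O(\varepsilon),\qquad\|E_0\|_\Gamma=O(\varepsilon^2).$$

Since $h_0/\varepsilon\le4\delta$, the function $w_0$ is holomorphic on $|z|\le h_0$ for small $\delta_0$, and $\omega_0\le C\delta$. Both $\|E_0\|_\Gamma$ and $|\nu_0|$ are $O(h_0/K)$. Hence (3.10) holds for $k=0$ if $K_0$ is large and $\delta_0$ is small.

*Step 3: the new iterate.* Suppose that (3.10) holds up to index $k$. Then $h_k/2\le|\mu_k|\le2h_k$, so $T(\mu_k)$ is nonsingular. Lemma 3.3 with $d=h_k$ gives

$$\|\Pi_{\mu_k}Y_k-P_{w_k}\|_\Gamma\le C(\eta_k+2h_k)=O(\eta_k).$$

Apply Lemma 3.2 $\ell$ times. After multiplication by $(-\mu_k)^\ell$ we have $Y_{k+1}=P_{w_{k+1}}+E_{k+1}$, where

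$$w_{k+1}=\frac{w_k}{(1-z/\mu_k)^\ell}+\sum_{j=1}^\ell\frac{r_j}{(1-z/\mu_k)^j},\qquad r_j=O(\eta_k),\tag{3.11}$$

and, for some $C_2\ge1$,

$$\|E_{k+1}\|_\Gamma\le e:=C_2h_k^\ell\eta_k=C_2h_k^{\tau/s}=C_2(h_{k+1}/K)^{1/s}.\tag{3.12}$$

If $K_0\ge C_2^s$, then $e\le\eta_{k+1}$.

By (3.9) we may assume $h_{k+1}\le\theta^2d_k$. Then (3.11) gives

$$\omega_{k+1}\le\omega_k+C(\eta_k+h_{k+1}/h_k).$$

Summing these inequalities and using (3.9), we find $\omega_{k+1}=O(\delta)$ uniformly in $k$. Thus $\omega_{k+1}\le\omega_*$ for small $\delta_0$.

*Step 4: the new eigenpair.* For $|z|\le d_k$ we have $|z/\mu_k|\le1/(4\ell)$, and so $|1-z/\mu_k|^{-j}\le4/3$ for $j\le\ell$. On the same disc $\|w_k\|\le7/6$, and $\sum_j\|r_j\|\le1/3$ for small $\delta_0$. By (3.11), $w_{k+1}$ is therefore holomorphic with norm at most $2$ on $|z|\le d_k$. Moreover, $e^s\le h_{k+1}\le\theta^2d_k$.

Lemma 3.4 now applies with $d=d_k$. Its zero satisfies

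$$|\nu^+|\le Ce^s=O(h_{k+1}/K),$$

so $|\nu^+|\le\theta d_{k+1}$ if $K_0$ is large. Then $|\nu^+-\nu_k|\le2\theta d_k$, whereas every other zero is at distance at least $3\theta d_k$ from $\nu_k$. Hence $\nu_{k+1}=\nu^+$, and (3.10) holds at index $k+1$.

The same lemma bounds the sine of the eigenvector error by $Ce$. By (3.12), this is at most $h_{k+1}^{1/s}$ for large $K_0$. Finally,

$$|\mu_{k+1}|\le2Kh_k^\tau\le2^{\tau+1}K|\mu_k|^\tau.\qquad∎$$

**Remark 3.6.** The value of $K_0$ need not be known. The point $\nu_0$ does not depend on $K$, so we may take

$$K=\max\{1,\ \log(1/|\nu_0-\sigma|)\}.$$

As $\sigma\to\lambda$, this choice gives $K\to\infty$ and $K|\sigma-\lambda|\to0$. The conclusions of Theorem 3.5 then hold for every $\sigma$ in a punctured neighborhood of $\lambda$.

**Remark 3.7.** The function $F_1$ is a polynomial in $\nu$. One can make $F_2$ a polynomial too, by replacing $T$ in (3.4) with its Taylor polynomial of degree $m+\tau-2$ at $\mu_k$. The coefficients of $F_2$ then require at most $(m+\ell)(m+\tau-1)$ matrix-vector products.

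Theorem 3.5 remains true after this change. For $|\nu|\le d_k$ and $i<m$, evaluating the residue in (2.1) on $|z|=d_k$ gives $c_i(Y_{k+1};\nu)=O(h_k^{i+1-m})$. For $0\le q<m$, the replacement changes $T_q(\nu)$ by $O(h_k^{m+\tau-1-q})$. Taking $q=i+j+1-m$, each term of $F_2$ changes by $O(h_k^\tau)$, which is $O(e^2)$ by (3.12). So (3.8) holds with a larger $C_1$, and the proof uses nothing else about $F_2$ except that it is holomorphic.

**Remark 3.8.** Order $2\ell+1$ is also attained when $\lambda$ is real and $T(z)$ is Hermitian for real $z\in D$. Apply the variant $s=2$ to

$$\widetilde T=\frac12\begin{bmatrix}T+T^\top&i(T-T^\top)\\-i(T-T^\top)&T+T^\top\end{bmatrix},$$

with real $\sigma$ and a generic real unit vector $b$. The function $\widetilde T$ is symmetric. It is similar to $\operatorname{diag}(T,T^\top)$ by a constant unitary matrix, so it has the same $m$. For real $z$ it is the real representation of $T(z)$ under the identification $(x,y)\mapsto x+iy$.

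If the current data are real, then $F_2(\bar\nu)=\overline{F_2(\nu)}$, and the unique zero in Lemma 3.4 is real. All iterates are therefore real, and each solve with $\widetilde T(\mu_k)$ is one complex solve with $T(\mu_k)$.

## 4. Optimality of the orders

We now show that $\tau=s\ell+1$ is the best order that can be guaranteed uniformly in the dimension.

### 4.1. The model of computation

Let $\mathbb D$ be the closed unit disc. An algorithm learns about $T$ through two kinds of queries, each with a point $\mu\in\mathbb D$ and a vector $x$ of its choice:

- A *solve* returns $T(\mu)^{-1}x$ or $T(\mu)^{-\top}x$, as requested, or reports that $\mu$ is an eigenvalue.
- A *product* returns $T_j(\mu)x$ or $T_j(\mu)^\top x$, as requested, for any chosen $j\ge0$.

A *round* consists of at most $\ell$ solves, all at the same point, and at most $L$ products at arbitrary points, in any order. After $N$ rounds the algorithm returns a number $\nu$. The algorithm is deterministic, but its memory and its other computations are unrestricted. It may know the partial multiplicities.

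Fix $m=m_1\ge\dots\ge m_J\ge1$. Let $\mathcal T_n(\varepsilon,M)$ be the set of $n\times n$ matrix polynomials $T$ with the following properties:

- $T$ has exactly one eigenvalue $\lambda$ in $\mathbb D$. It has the given partial multiplicities, and $0<|\lambda|\le\varepsilon$.
- $\|T(z)\|\le M$ and $\|T(z)^{-1}\|\le M$ for $|z|=1$.
- $|e_1^\top Re_1|\ge2^{-m}$, where $e_1$ is the first coordinate vector.

For small $\varepsilon$, Theorem 3.5 with $s=1$ applies on this class, with $\sigma=0$, $u=b=e_1$, and constants independent of $n$. To see this, take $\rho=1/2$ and apply the maximum principle on $\mathbb D$ to $T$ and $G$. The variant $s=2$ applies in the same way to the symmetric members of the class.

### 4.2. A family of tridiagonal problems

Let $\xi_i$ be numbers with $|\xi_i|\le1/8$, and let $\beta_i^-,\beta_i^+$ be polynomials bounded by $1/2$ on $\mathbb D$. Define

$$q_0=1,\qquad t_0=z,\qquad q_{i+1}=q_i\beta_i^-\beta_i^+,\qquad t_{i+1}=t_i+\xi_iq_i,$$

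$$\alpha_0=t_1^m,\qquad\alpha_i=\xi_i\sum_{j=0}^{m-1}t_{i+1}^{\,j}\,t_i^{\,m-1-j}\quad(i\ge1).$$

Thus $q_i\alpha_i=t_{i+1}^m-t_i^m$ for $i\ge1$. Let $A_i(z)$ be the tridiagonal matrix of order $2i+1$ given by

$$A_i=\begin{bmatrix}
\alpha_0&\beta_0^+\\
\beta_0^-&0&1\\
&1&\alpha_1&\beta_1^+\\
&&\beta_1^-&0&\ddots\\
&&&\ddots&\ddots&1\\
&&&&1&\alpha_i
\end{bmatrix}.$$

Its diagonal is $\alpha_0,0,\alpha_1,\dots,0,\alpha_i$, and its off-diagonals are $\beta_0^\pm,1,\dots,\beta_{i-1}^\pm,1$.

**Lemma 4.1.** *Each $t_i$ has exactly one zero in $\mathbb D$, and this zero is simple. Moreover, $|t_i(z)-z|\le1/6$ on $\mathbb D$, and $|t_i'(z)|\le2$ for $|z|\le1/2$. Finally,*

$$A_i=H_1\operatorname{diag}(t_{i+1}^m,I)H_2,\qquad e_1^\top A_i^{-1}e_1=t_{i+1}^{-m},$$

*where $H_1,H_2$ and their inverses are holomorphic on $\mathbb D$ and bounded there by a constant depending only on $m$.*

*Proof.* On $\mathbb D$ we have $|q_i|\le4^{-i}$, so $|t_i-z|\le\frac18\cdot\frac43=\frac16$. Rouché's theorem and Cauchy's estimate give the other assertions about $t_i$. The $\alpha_i$ are consequently bounded on $\mathbb D$ in terms of $m$.

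The assertions about $A_0$ are immediate. For $i\ge1$, let $B$ be $A_i$ with its first row and column removed. Listing the even indices of $A_i$ before the odd ones puts $B$ in the form

$$\begin{bmatrix}0&I+W_-\\I+W_+&\operatorname{diag}(\alpha_1,\dots,\alpha_i)\end{bmatrix},$$

where $W_\pm$ are weighted shift matrices of norm at most $1/2$. So $B$ and $B^{-1}$ are holomorphic and bounded on $\mathbb D$ in terms of $m$.

Eliminating a trailing block $\begin{bmatrix}0&1\\1&a\end{bmatrix}$ replaces the preceding diagonal entry $\alpha_j$ by $\alpha_j+\beta_j^-\beta_j^+a$. Repeating this shows that the Schur complement of $B$ in $A_i$ is

$$\sum_{j=0}^iq_j\alpha_j=t_{i+1}^m.$$

Block Gaussian elimination with pivot $B$ gives both formulas. ∎

### 4.3. The lower bound

We choose the parameters of this family in response to the queries. A zero of $\beta_i^\pm$ at the shift prevents a solve from seeing the part of the matrix that has not yet been chosen.

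**Theorem 4.2.** *For each $m$ there is a constant $M$ with the following property. Fix any partial multiplicities $m=m_1\ge\dots\ge m_J$. Let $s\in\{1,2\}$, $\ell\ge1$, $\tau=s\ell+1$, $0<\varepsilon\le1/8$ and $n\ge4N(\ell+L)+J$. For every algorithm with $N$ rounds in the model of Section 4.1, there is $T\in\mathcal T_n(\varepsilon,M)$, symmetric if $s=2$, on which the output satisfies*

$$|\nu-\lambda|\ge\big(4^{-2L-5}\varepsilon\big)^{\tau^N}.$$

*Proof.* Number the queries $i=0,\dots,i_*-1$, where $i_*\le N(\ell+L)$.

*Step 1: the scalar parameters.* We maintain nested discs $D_i=\{|z-\lambda_i|\le d_i\}$ such that

$$t_i(\lambda_i)=0,\qquad|q_i|\ge d_i/\varepsilon\ \text{ on }D_i.\tag{4.1}$$

Initially $\lambda_0=0$ and $d_0=\varepsilon$. If query $i$ is made at $\mu$, choose $\lambda_{i+1}$ with

$$|\lambda_{i+1}-\lambda_i|=d_i/2,\qquad|\lambda_{i+1}-\mu|\ge d_i/2,$$

and put $\xi_i=-t_i(\lambda_{i+1})/q_i(\lambda_{i+1})$. Then $t_{i+1}(\lambda_{i+1})=0$. Also $|\xi_i|\le\varepsilon$, by (4.1) and the bound $|t_i'|\le2$.

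For a product, set $\beta_i^-=\beta_i^+=1/2$ and $d_{i+1}=d_i/4$.

For a solve with $s=2$, set $\beta_i^-=\beta_i^+=(z-\mu)/4$. For a solve with $s=1$, set $\beta_i^-=(z-\mu)/4$ and $\beta_i^+=1/2$, interchanging the two if the solve is transposed. In either case let $d$ be the value of $d_j$ at the first solve $j\le i$ of the current round, and set

$$d_{i+1}=d_i(d/32)^s.$$

In all cases $d_{i+1}\le d_i/4$, so $D_{i+1}\subset D_i$. For a solve, $|z-\mu|\ge d/4$ on $D_{j+1}$, and hence on $D_{i+1}$. It follows that $|\beta_i^-\beta_i^+|\ge d_{i+1}/d_i$ on $D_{i+1}$ for both kinds of query. Thus (4.1) is preserved.

When the algorithm returns $\nu$, choose $\lambda=\lambda_{i_*+1}$ and $\xi_{i_*}$ by the same rule, with $\nu$ in place of $\mu$. Then

$$|\nu-\lambda|\ge d_{i_*}/2.\tag{4.2}$$

Since $|\lambda_1|=\varepsilon/2$ and $|\lambda-\lambda_1|\le\varepsilon/4$, we have $0<|\lambda|\le\varepsilon$.

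*Step 2: the problem and the answers.* The final problem is

$$T(z)=V\operatorname{diag}\big(A_{i_*}(z),(z-\lambda)^{m_2},\dots,(z-\lambda)^{m_J}\big)V^\top+I-VV^\top,$$

where $V$ has real orthonormal columns $f_1=e_1,f_2,\dots,f_{2i_*+J}$. The columns $f_{2i+2}$ and $f_{2i+3}$ are chosen on receipt of query $i$, and the last $J-1$ columns are chosen at the end. Each new column is taken orthogonal to the real and imaginary parts of all query vectors received so far. The bound on $n$ leaves room for this.

By Lemma 4.1, $T$ belongs to $\mathcal T_n(\varepsilon,M)$ for a constant $M$ depending only on $m$. In particular,

$$|e_1^\top Re_1|=|t_{i_*+1}'(\lambda)|^{-m}\ge2^{-m}.$$

If $s=2$, then $T$ is symmetric.

We must check that each query can be answered correctly from the choices made by then. Write the vector of query $i$ as

$$x=V_iy+x^\perp,\qquad V_i=[f_1,\dots,f_{2i+1}],\qquad y=V_i^\top x.$$

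Then $V^\top x^\perp=0$, so $T(z)x^\perp=T(z)^\top x^\perp=x^\perp$.

Because $A_{i_*}$ is tridiagonal, the answer to a product depends only on $A_i$, $\beta_i^\pm$, $f_1,\dots,f_{2i+2}$ and $x$. For a solve, $\mu$ differs from both $\lambda_{i+1}$ and $\lambda$, so $A_i(\mu)$ and $T(\mu)$ are nonsingular. If the solve is not transposed, then $\beta_i^-(\mu)=0$, and the answer is

$$T(\mu)^{-1}x=V_iA_i(\mu)^{-1}y+x^\perp.$$

If it is transposed, then $\beta_i^+(\mu)=0$, and the answer is $V_iA_i(\mu)^{-\top}y+x^\perp$. No answer depends on a later choice. Run on the final $T$, the algorithm therefore makes the same queries and returns the same $\nu$.

*Step 3: the radii.* Put $a=4^{-L}/32$. Suppose that a round starts with radius $d'$ and ends with radius $d''$. At its first solve, if there is one, the radius is at least $4^{-L}d'$. Hence

$$d''\ge4^{-L}d'\,(ad')^{s\ell}\ge(ad')^\tau.$$

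Since $\tau\ge2$, this implies $a^2d''\ge(a^2d')^\tau$. After $N$ rounds we have $a^2d_{i_*}\ge(a^2\varepsilon)^{\tau^N}$. The theorem follows from (4.2), because $a^2=4^{-2L-5}\le1/2$. ∎

**Remark 4.3.** With the modification in Remark 3.7, both variants of our algorithm belong to this model once $L$ is large enough in terms of $m$ and $\ell$. The start takes at most three rounds. Hence, for small $\varepsilon$, $N\ge3$ and $n$ as in Theorem 4.2, the smallest possible worst-case error after $N$ rounds lies between

$$\big(4^{-2L-5}\varepsilon\big)^{\tau^N}\qquad\text{and}\qquad(2K_0\varepsilon)^{2\tau^{N-3}}.$$

Here $\tau=\ell+1$ on $\mathcal T_n(\varepsilon,M)$, and $\tau=2\ell+1$ on its symmetric members.

## 5. Conclusion

In exact arithmetic, from a good initial shift and generic starting vectors, an eigenvalue of any Jordan structure can be computed with the same order per linear solve as a simple eigenvalue. The order is two in general and three for symmetric problems, compared with $\sqrt2$ for the accelerated method of [14]. The Jordan structure need not be known, and eigenvalues with chains of different lengths need no separate treatment. The additional cost is $m$ extra vectors and products with higher derivatives of $T$.

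With $\ell$ solves per shift, the orders $\ell+1$ and $2\ell+1$ are attained, and they are optimal in the model of Section 4. The behavior of the iteration under rounding errors, and at a cluster produced by perturbing a defective eigenvalue, remains to be studied.
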